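# Fitted Markov Models Overestimate Lost Load on Average: An Inequality for Skip-Free Records and a Brownian Bridge Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov model of renewable generation can be tested by comparing the battery reliability it predicts with the reliability obtained by replaying the data it was fitted to. We show that this test is biased even when the data do come from a Markov chain. Suppose the record, closed into a cycle, moves only between adjacent bins. Then, given its transition counts and occupation times, its expected lost load rate under periodic replay is strictly below that of the fitted continuous time chain. This holds for every record length, every positive battery size and every constant load that the record crosses. The inequality can fail if bins are skipped, and it can fail for the loss of load probability if there are two deficit bins. For any irreducible finite continuous time chain whose mean is not a bin level, we also quantify the gap in both metrics when the record length $T$ grows, the battery scales as $\sqrt T$ and the drift as $1/\sqrt T$. The limiting mean of the replay is an explicit series, and it always lies below the prediction of the model.

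## I. Introduction

A battery attached to a wind farm is often sized from a stochastic model of the generation, and that model has to be checked against data. Deulkar, Nair and Kulkarni [1] propose a direct check. They bin a wind power record, fit a Markov chain to its transition counts, and compare the loss of load probability ($\mathsf{LOLP}$) of the chain with that of the record itself. They observe that the fitted chains tend to overestimate the $\mathsf{LOLP}$, both when mean generation exceeds the load and when it falls short.

Does this show that the wind is not Markov? Would the discrepancy disappear if it were? If not, must it have this sign, and how large can it be? Discussions of such errors, for example [2], concern the mismatch between real wind and a Markov model. Here we assume that there is no mismatch, and show that a discrepancy of the observed sign remains.

The reason is that the record makes each transition exactly as often as its counts say, whereas the fitted chain does so only on average. This resembles Hoeffding's theorem that a sum sampled without replacement is less variable than one sampled with replacement [3]. That theorem has been extended to maxima of partial sums [4] and to weighted sampling [5]. These results do not give the comparison we need. Our sampled objects are transitions that must join into a single path, the battery is regulated at both ends, and a finite record is compared with a steady state.

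Our first result is an exact inequality for the lost load rate ($\mathsf{LLR}$), the second metric of [1]. It applies to records that never skip a bin. On average, periodic replay loses no more than the fitted discrete time chain, which loses strictly less than the fitted continuous time chain. With one deficit bin, the same holds for the $\mathsf{LOLP}$. Examples show that neither restriction can simply be dropped.

Our second result allows general chains and covers both metrics, for long records, large batteries and small drift. The gap is governed by the loss of a battery driven by a periodically repeated Brownian bridge, whose mean we compute. The closest calculations we know are Feller's law of the adjusted range [6], which concerns the storage needed for no loss, and results on the truncated variation [7] and oscillation counts [8] of unconditioned Brownian motion.

Section II sets up the model and Section III contains the results. Section IV returns to the case study of [1]. The lemmas are proved in the appendices.

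## II. Model and Preliminaries

Generation takes values $g_1<\dots<g_N$, called bins, and the load is a constant $d$. The net generation $r_i=g_i-d$ is negative for $i\le k$ and positive for $i>k$, where $1\le k<N$. The charge $x(t)$ of a battery of capacity $b>0$ changes at the current net generation rate, except that it is confined to $[0,b]$. Load is lost when the battery is empty, and generation is spilled when it is full. The $\mathsf{LOLP}$ is the long run fraction of time spent empty. The $\mathsf{LLR}$ is the long run energy lost per unit time.

Two batteries with the same input remain ordered. The gap between their charges shrinks by the extra loss of the lower one plus the extra spill of the upper one. In particular, their losses differ by at most the initial gap.

A *record* is a sequence of sojourns $(i_1,t_1),\dots,(i_n,t_n)$, read cyclically, in which consecutive bins differ. An observed path becomes a record by joining its end to its start. This adds a closing jump, or merges two sojourns if the bins agree. We consider records that visit both sides of the load, and we discard unvisited bins.

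The *statistics* $\mathcal S$ of a record are the numbers $n_{ij}$ of jumps from $i$ to $j$ and the total times $T_i$ spent in each bin. Put $T=\sum_iT_i$. The record is *skip-free* if $n_{ij}=0$ whenever $|i-j|>1$, the closing jump included. It is *sampled* if it comes from observations at unit intervals, so that all sojourn lengths are integers.

A record yields up to three values of each metric.

- $\mathsf{LLR}_{\rm ct}$ and $\mathsf{LOLP}_{\rm ct}$ belong to the continuous time Markov chain (CTMC) with rates $\hat Q_{ij}=n_{ij}/T_i$. This chain is irreducible, with invariant distribution $\hat\pi_i=T_i/T$.
- For a sampled record, $\mathsf{LLR}_{\rm dt}$ and $\mathsf{LOLP}_{\rm dt}$ belong to the discrete time chain $I+\hat Q$, with generation held constant between samples. Apart from the closing transition, these are the two fits used in [1].
- $\mathsf{LLR}_{\rm emp}$ and $\mathsf{LOLP}_{\rm emp}$ are obtained by repeating the record periodically.

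In the last case, the map from initial to final charge over one period is continuous and nondecreasing. We use the periodic trajectory through its largest fixed point. Two periodic trajectories have a constant gap, so one that loses energy is the only one. A single pass that starts with a full battery loses at most $T\cdot\mathsf{LLR}_{\rm emp}$, so upper bounds on $\mathsf{LLR}_{\rm emp}$ cover that convention too.

Given $\mathcal S$, a *shuffle* is the following random record. Choose $(i_1,\dots,i_n)$ uniformly among sequences with the given cyclic counts. Independently for each $i$, split $T_i$ uniformly among the visits to $i$. The split is over the simplex, or over positive integer compositions in the sampled case. The next lemma is a cyclic form of a classical sufficiency property [9].

**Lemma 1.** *Observe a time homogeneous Markov chain, in continuous or discrete time, over a fixed horizon, possibly cutting the path back to its last visit to its initial bin. Alternatively, start an irreducible chain at $j$ and stop it at its $m$th jump from $i$ to $j$. Given $\mathcal S$, the record is distributed as a shuffle, up to rotation. Moreover, for any pair with $n_{ij}>0$, conditioning a shuffle on $(i_n,i_1)=(i,j)$ does not change its law up to rotation.*

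We therefore write $\mathbb E[\,\cdot\mid\mathcal S]$ for expectation under a shuffle. It does not depend on the true transition rates.

We write $V\le_{cx}V'$ if $\mathbb Ef(V)\le\mathbb Ef(V')$ for all convex Lipschitz $f$. We will use the following standard fact [11]. If integrable $V_1,V_2$ satisfy

$$\mathbb P[V_1\le s,V_2\le t]\le\mathbb P[V_1\le s]\,\mathbb P[V_2\le t]\quad\text{for all }s,t,\tag{1}$$

then $V_1+V_2$ is below the sum of independent copies in the order $\le_{cx}$. Reversing (1) reverses the conclusion. Both statements follow from $(c-V_1-V_2)^+=\int\mathbf 1\{V_1\le s,V_2\le c-s\}\,ds$.

### A. Two state example

Let $N=2$, and suppose a continuous time record has $m$ deficit sojourns of total energy $W$. Let the total surplus tend to infinity, so that each deficit sojourn begins with a full battery. In a shuffle, a given deficit exceeds $y<W$ with probability $(1-y/W)^{m-1}$. In the fitted chain it is exponential with mean $W/m$. For $b<W$, this gives

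$$T\,\mathbb E[\mathsf{LLR}_{\rm emp}\mid\mathcal S]\to W(1-b/W)^m,\qquad T\,\mathsf{LLR}_{\rm ct}\to We^{-mb/W}.$$

The first limit is always the smaller. For $b$ small relative to $W$, the logarithm of their ratio is approximately $-mb^2/(2W^2)$.

## III. The Bias of the Fitted Model

### A. Skip-free records: an exact inequality

**Theorem 1.** *For all skip-free statistics $\mathcal S$ and all $b>0$,*

$$\mathbb E[\mathsf{LLR}_{\rm emp}\mid\mathcal S]<\mathsf{LLR}_{\rm ct}.$$

*In the sampled case,*

$$\mathbb E[\mathsf{LLR}_{\rm emp}\mid\mathcal S]\le\mathsf{LLR}_{\rm dt}<\mathsf{LLR}_{\rm ct}.$$

*If the record visits only one deficit bin, the same inequalities hold for the $\mathsf{LOLP}$.*

There is no condition on the record length or on the sign of the drift. The next result shows which of the two estimates is nearer the truth on average.

**Theorem 2.** *Let an irreducible birth–death CTMC have lost load rate $\mathsf{LLR}$. Start it in bin $k$ and observe it until the time $T$ of its $m$th jump from $k+1$ to $k$. Then*

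$$\mathbb E[T]\,\mathsf{LLR}\le\mathbb E[T\,\mathsf{LLR}_{\rm emp}]<\mathbb E[T\,\mathsf{LLR}_{\rm ct}].$$

The restrictions in Theorem 1 cannot be removed, as shown in Appendix C.

**Proposition 1.** *(a) There are statistics on five bins, not skip-free, with $\mathbb E[\mathsf{LLR}_{\rm emp}\mid\mathcal S]>\mathsf{LLR}_{\rm ct}$. (b) There are skip-free statistics on three bins, two of them deficit bins, with $\mathbb E[\mathsf{LOLP}_{\rm emp}\mid\mathcal S]>\mathsf{LOLP}_{\rm ct}$.*

### Proof of Theorems 1 and 2

By Lemma 1, we may start the shuffle at a jump from $k+1$ to $k$. It then consists of $m=n_{k,k+1}$ *cycles*, each a deficit spell followed by a surplus spell. Denote the energies of the spells by $D_1,U_1,\dots,D_m,U_m$. The periodic charges satisfy

$$y_t=(x_t-D_t)^+,\qquad x_{t+1}=\min(y_t+U_t,b),\qquad x_{m+1}=x_1.\tag{2}$$

Rotation by one cycle preserves the law of the shuffle. Hence $x_2$ has the law of $x_1$, and

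$$T\,\mathbb E[\mathsf{LLR}_{\rm emp}\mid\mathcal S]=m\,\mathbb E(D_1-x_1)^+.$$

In either fitted chain, deficit spells always start in bin $k$ and surplus spells in bin $k+1$. Their energies are therefore independent copies of two variables $D'$ and $U'$. Cycles occur at rate $m/T$, so the fitted lost load rate is $m\ell/T$, where $\ell$ is the long run loss per cycle.

We need three lemmas. The first reduces the comparison to a single cycle.

**Lemma 2.** *Let $D',U'$ be positive and integrable, and let $\ell$ be the long run loss per cycle when all spells are independent copies of them. Let $(x,D,U)$ be independent of $D',U'$, with $x\in[0,b]$ and $D,U$ positive and integrable. Put $y=(x-D)^+$, and suppose that $\min(y+U,b)$ has the law of $x$. If*

$$x-D\le_{cx}x-D'\quad\text{and}\quad y+U\le_{cx}y+U',\tag{3}$$

*then*

$$\ell-\mathbb E(D-x)^+\ge\mathbb P[U'\ge b]\,\big(\mathbb E(D'-x)^+-\mathbb E(D-x)^+\big)\ge0.\tag{4}$$

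*If both orders in (3) are reversed, then $\mathbb E(D-x)^+\ge\ell$.*

The second says that, in a shuffle, large deficits tend to meet a well charged battery.

**Lemma 3.** *In a skip-free shuffle, the pairs $(x_1,-D_1)$ and $(y_1,U_1)$ satisfy (1).*

The third compares individual spells. Write $V\prec V'$ if $V\le_{cx}V'$ and $\mathbb E(V-c)^+<\mathbb E(V'-c)^+$ for every $c>0$.

**Lemma 4.** *In a skip-free shuffle, $D_1\prec D'_{\rm ct}$. In the sampled case, $D_1\le_{cx}D'_{\rm dt}\prec D'_{\rm ct}$. The same holds for surplus spells.*

Let $\tilde D$ be an independent copy of $D_1$. For either fit, Lemmas 3 and 4 give

$$x_1-D_1\le_{cx}x_1-\tilde D\le_{cx}x_1-D',$$

and similarly $y_1+U_1\le_{cx}y_1+U'$. Lemma 2 now yields $\mathbb E(D_1-x_1)^+\le\ell$.

For the continuous time fit, $U'$ is unbounded and $\tilde D\prec D'$. Also $x_1>0$, since it follows a surplus spell. The middle term of (4) is thus positive, and the inequality is strict.

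To compare the two fits, let $(x,D,U)$ be a stationary cycle of the discrete time fit and let $D',U'$ come from the continuous time fit. Each spell is independent of the charge it meets, so Lemma 4 gives (3), and strictness follows as before. With one deficit bin, $\mathsf{LLR}=|r_k|\,\mathsf{LOLP}$ in all three systems. This proves Theorem 1.

In Theorem 2, the second inequality follows from Lemma 1 and Theorem 1. For the first, do not condition on $\mathcal S$. The spells are then independent, and their joint law is again invariant under rotation by a cycle. With the other spells fixed, $x_1$ is nonincreasing in $D_1$ and $y_1$ is nondecreasing in $U_1$. Hence $(x_1,-D_1)$ and $(y_1,U_1)$ satisfy the reverse of (1). Applying the last part of Lemma 2 with the spells of the true chain gives $\mathbb E[T\,\mathsf{LLR}_{\rm emp}]\ge m\ell=\mathbb E[T]\,\mathsf{LLR}$. ∎

### B. General chains: the large battery limit

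Now let $X$ be any irreducible CTMC on the bins, with rate matrix $Q$ and invariant distribution $\pi$. It may skip bins and need not be reversible. Assume that $\bar g=\sum_i\pi_ig_i$ differs from every $g_i$, and put $r^\circ_i=g_i-\bar g$. If $Q\chi=-r^\circ$, the asymptotic variance of the cumulative generation is

$$\sigma^2=2\sum_i\pi_ir_i^\circ\chi_i=\sum_{i\ne j}\pi_iQ_{ij}(\chi_j-\chi_i)^2>0.$$

Observe $X$ on $[0,T)$. Fix $\alpha\in\mathbb R$ and $\beta>0$, and choose

$$b=\beta\sigma\sqrt T,\qquad d=\frac1T\int_0^Tg_{X(t)}\,dt-\frac{\alpha\sigma}{\sqrt T}.\tag{5}$$

The record and the fitted chain then have the same drift $\Delta=\alpha\sigma/\sqrt T$. With $\alpha^-=\max(-\alpha,0)$, define

$$F(\alpha,\beta)=\frac{\alpha}{e^{2\alpha\beta}-1},\qquad G(\alpha,\beta)=\alpha^-+\sum_{j\ge1}(|\alpha|+2j\beta)\,e^{-2j\beta(|\alpha|+j\beta)},$$

where $F(0,\beta)=1/(2\beta)$. The function $F$ is the classical loss rate of reflected Brownian motion [12].

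**Theorem 3.** *Under these assumptions, there are a constant $\kappa>0$ depending only on $(Q,g)$ and a random variable $\Lambda$ whose law depends only on $(\alpha,\beta)$ such that, as $T\to\infty$,*

$$\frac{\sqrt T}{\sigma}(\mathsf{LLR}_{\rm ct},\mathsf{LOLP}_{\rm ct})\to(F,\kappa F)\quad\text{almost surely},$$

$$\frac{\sqrt T}{\sigma}(\mathsf{LLR}_{\rm emp},\mathsf{LOLP}_{\rm emp})\to(\Lambda,\kappa\Lambda)\quad\text{in distribution}.$$

*Moreover, $\mathbb E\Lambda=G(\alpha,\beta)<F(\alpha,\beta)$. For fixed $\alpha$, $F-G=\beta/6+O(\beta^3)$ as $\beta\to0$.*

For small $\beta$, the model thus overstates the energy lost over the whole record by about one sixth of a battery charge, on average in the limit.

*Connection with the two state example:* For $\alpha>0$ and $\beta\to\infty$, we have $G/F\sim(1+2\beta/\alpha)e^{-2\beta^2}$. As in the example, the logarithm of the ratio falls quadratically in the battery size.

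### Proof of Theorem 3

For a continuous function $y$ on $[0,1]$ with $y(0)=0$, let $\Lambda(y)$ be the loss per period of a battery of capacity $\beta$ whose cumulative input repeats the increments of $y$ periodically. Let $Y$ be a standard Brownian bridge from $0$ to $\alpha$, and put $\Lambda=\Lambda(Y)$. The following lemmas are proved in Appendix D.

**Lemma 5.** *Almost surely, $\sqrt T\,\mathsf{LLR}_{\rm ct}/\sigma\to F$ and $\sqrt T(\mathsf{LOLP}_{\rm ct}-\kappa\,\mathsf{LLR}_{\rm ct})\to0$.*

**Lemma 6.** *In distribution, $\sqrt T\,\mathsf{LLR}_{\rm emp}/\sigma\to\Lambda$ and $\sqrt T(\mathsf{LOLP}_{\rm emp}-\kappa\,\mathsf{LLR}_{\rm emp})\to0$.*

**Lemma 7.** *$\mathbb E\Lambda=G(\alpha,\beta)$.*

It remains to compare $F$ and $G$. Suppress $\beta$ in the notation. Since $F(\alpha)=\alpha^-+F(|\alpha|)$, we may assume $\alpha\ge0$. Put $\alpha'=\alpha+2\beta$ and $s(\alpha)=\alpha/(2\sinh\alpha\beta)$. Direct calculation gives

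$$G(\alpha)=e^{-2\beta(\alpha+\beta)}[\alpha'+G(\alpha')],\quad F(\alpha)=e^{-\alpha\beta}s(\alpha),\quad \alpha'+F(\alpha')=e^{\alpha'\beta}s(\alpha').$$

Therefore

$$(F-G)(\alpha)=e^{-\alpha\beta}[s(\alpha)-s(\alpha')]+e^{-2\beta(\alpha+\beta)}(F-G)(\alpha').$$

The function $s$ is strictly decreasing on $[0,\infty)$, and $F-G$ vanishes at infinity. Iterating the identity gives $F>G$.

Finally, $G=\sum_{j\ge1}f(j\beta)$ with $f(z)=(\alpha+2z)e^{-2z(\alpha+z)}$. Here $\int_0^\infty f=1/2$, $f(0)=\alpha$ and $f'(0)=2-2\alpha^2$. The Euler–Maclaurin formula and the Taylor expansion of $F$ give

$$G=\frac1{2\beta}-\frac\alpha2+\frac{(\alpha^2-1)\beta}6+O(\beta^3),\qquad F=\frac1{2\beta}-\frac\alpha2+\frac{\alpha^2\beta}6+O(\beta^3).\qquad∎$$

## IV. Implications for the Case Study

The table lists $G/F$, the mean of the limiting ratio of empirical to fitted $\mathsf{LOLP}$. It is the same for every chain covered by Theorem 3.

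| | $\beta=0.25$ | $\beta=0.5$ | $\beta=1$ | $\beta=1.5$ |
|---|---|---|---|---|
| $\alpha=0$ | 0.98 | 0.91 | 0.54 | 0.10 |
| $\alpha=1$ | 0.97 | 0.87 | 0.35 | 0.04 |
| $\alpha=2$ | 0.97 | 0.82 | 0.27 | 0.03 |

The effect is also visible in individual records. Since $\Lambda\ge\alpha^-$, Markov's inequality gives, for either sign of the drift,

$$\limsup_{T\to\infty}\mathbb P[\mathsf{LOLP}_{\rm emp}\ge\mathsf{LOLP}_{\rm ct}]\le\frac{G(|\alpha|,\beta)}{F(|\alpha|,\beta)}.$$

At $|\alpha|=1$ and $\beta=1.5$, a correctly specified model exceeds the empirical $\mathsf{LOLP}$ with limiting probability above $0.95$.

The stationary data set of [1] keeps six hours a night for two months in each of three years, about 1,070 hours in all. Such a restriction makes the Markov assumption more plausible, but it also reduces $\sqrt T$ by a factor of about five. We have not reanalysed these data, and we do not claim that the bias accounts for the whole gap reported there. Our results show that a gap of that sign is not, by itself, evidence against the model.

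## V. Concluding Remarks

A record and the steady state of its fitted chain should not be expected to have the same reliability. For skip-free Markov records, the fitted CTMC overstates lost energy on average at every record length. In the regime of Theorem 3, the effect is large in both metrics once the drift is nonnegative and the battery is comparable to $\sigma\sqrt T$.

The check proposed in [1] can be kept by comparing the record with its shuffles instead. By Lemma 1, this is an exact conditional test of the kind developed in [10], with reliability as the test statistic. We leave open whether the gap in Theorem 1 is always at most $b/T$, that is, one battery charge per record.

## References

[1] V. Deulkar, J. Nair and A. A. Kulkarni, "Sizing storage for reliable renewable integration: A large deviations approach," arXiv:1904.04771, 2019.

[2] K. Brokish and J. Kirtley, "Pitfalls of modeling wind power using Markov chains," *IEEE/PES Power Systems Conference and Exposition*, 2009.

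[3] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[4] Q.-M. Shao, "A comparison theorem on moment inequalities between negatively associated and independent random variables," *J. Theoret. Probab.*, vol. 13, 2000.

[5] A. Ben-Hamou, Y. Peres and J. Salez, "Weighted sampling without replacement," arXiv:1603.06556, 2016.

[6] W. Feller, "The asymptotic distribution of the range of sums of independent random variables," *Ann. Math. Statist.*, vol. 22, 1951.

[7] R. Łochowski, "Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: their characteristics and applications," *Stochastic Process. Appl.*, vol. 121, 2011.

[8] D. Perez, "ζ-functions and the topology of superlevel sets of stochastic processes," arXiv:2110.10982, 2021.

[9] P. Whittle, "Some distribution and moment formulae for the Markov chain," *J. Roy. Statist. Soc. B*, vol. 17, 1955.

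[10] J. Besag and D. Mondal, "Exact goodness-of-fit tests for Markov chains," *Biometrics*, vol. 69, 2013.

[11] A. Müller and D. Stoyan, *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

[12] J. M. Harrison, *Brownian Motion and Stochastic Flow Systems*. Wiley, 1985.

[13] T. E. Harris, "First passage and recurrence distributions," *Trans. Amer. Math. Soc.*, vol. 73, 1952.

[14] J. Bertoin and J.-F. Le Gall, "Stochastic flows associated to coalescent processes," *Probab. Theory Related Fields*, vol. 126, 2003.

[15] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Comm. Math. Phys.*, vol. 22, 1971.

[16] J. D. Esary, F. Proschan and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, 1967.

[17] L. C. G. Rogers, "Fluid models in queueing theory and Wiener–Hopf factorization of Markov chains," *Ann. Appl. Probab.*, vol. 4, 1994.

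[18] W. Whitt, *Stochastic-Process Limits*. Springer, 2002.

[19] P. Billingsley, *Convergence of Probability Measures*. Wiley, 1968.

## Appendix A: Proof of Lemma 1

A shuffle is invariant under cyclic shifts of its sojourns. Suppose we reweight it by a nonnegative function whose sum over the $n$ shifts is constant. Averaging over shifts shows that its law up to rotation is unchanged. The weight $\mathbf 1\{(i_n,i_1)=(i,j)\}$ has sum $n_{ij}$, which proves the last assertion.

The likelihood of a Markov path depends only on its initial bin, jump counts and occupation times. Cutting back contributes a factor that depends only on the initial bin and the retained length. Given $\mathcal S$ and its first and last bins, the path is therefore uniformly distributed.

If the path starts in $j$ and ends in $i\ne j$, or is stopped at a jump from $i$ to $j$, it is a shuffle with the weight above. If it starts and ends in $j$, the merged sojourn can be cut at any interior point. This gives the weight $t_1\mathbf 1\{i_1=j\}$, or $(t_1-1)\mathbf 1\{i_1=j\}$ in the sampled case. The sums over shifts are $T_j$ and $T_j-\sum_ln_{jl}$, both constant. ∎

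## Appendix B: Lemmas for the Exact Inequality

### A. Proof of Lemma 2

We construct a convex relative value function. Let $\mathcal C$ be the set of convex, nonincreasing, 1-Lipschitz functions on $[0,b]$. For $h\in\mathcal C$, define

$$H(z)=h(\min(z,b))\quad(z\ge0),\qquad J(z)=\mathbb EH(z+U')\quad(0\le z\le b),$$

$$K(z)=J(z^+)+z^-\quad(z\le b),\qquad(\mathcal Th)(z)=\mathbb EK(z-D')\quad(0\le z\le b).$$

Put $\epsilon=\mathbb P[U'\ge b]$. The function $H$ is convex, and $J\in\mathcal C$ has Lipschitz constant at most $1-\epsilon$. Hence $K(z)-\epsilon z^-$ is convex. So is $K$, and $\mathcal Th\in\mathcal C$.

The map $h\mapsto\mathcal Th-(\mathcal Th)(b)$ is continuous in the uniform norm and preserves the compact convex set $\{h\in\mathcal C:h(b)=0\}$. By Schauder's theorem, $\mathcal Th=h+c$ for some $h$ and some constant $c$. Now $\mathcal T^nh=h+nc$ is the expected loss in $n$ cycles plus the expected value of $h$ at the final charge. Therefore $c=\ell$.

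Let $\eta$ be the middle term of (4). Using the two orders in (3) in turn,

$$\begin{aligned}\ell+\mathbb Eh(x)=\mathbb EK(x-D')&\ge\mathbb EK(x-D)+\eta\\&=\mathbb E(D-x)^++\mathbb EH(y+U')+\eta\\&\ge\mathbb E(D-x)^++\mathbb EH(y+U)+\eta.\end{aligned}$$

By assumption $\mathbb EH(y+U)=\mathbb Eh(x)$, which proves (4). If the orders are reversed, the same calculation holds with reversed inequalities and without $\eta$. ∎

### B. Proof of Lemma 3

We use the correspondence between walks and branching structures [13], written as a composition of monotone maps as in [14].

For the rest of this appendix, number the deficit bins $1,\dots,k$ moving away from the load. Let $m_j$ be the number of entries into bin $j$ from the side of the load, so that $m_1=m$, and put $m_{k+1}=0$. Each such entry starts a *$j$-excursion*, which ends with the next jump from $j$ towards the load. A $j$-excursion containing $c$ of the $(j+1)$-excursions visits bin $j$ exactly $c+1$ times. Bin $j$ thus has $V_j=m_j+m_{j+1}$ visits.

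Let $\phi_j(z)$ be the number of $(j+1)$-excursions inside the first $z$ of the $j$-excursions. Let $\psi_j(v)$ be the total length of the first $v$ visits to bin $j$.

Any nondecreasing integer maps with $\phi_j(0)=0$ and $\phi_j(m_j)=m_{j+1}$, together with their analogues on the surplus side, describe exactly one bin sequence with the given counts. So in a shuffle all the maps $\phi_j,\psi_j$ on both sides are independent. Each is uniform over the admissible monotone maps with its endpoints. The cumulative deficit $\bar D_t=D_1+\dots+D_t$ is

$$\bar D_t=\sum_{j=1}^k|r_j|\,\psi_j\big(C_j(t)+C_{j+1}(t)\big),\qquad C_1(t)=t,\quad C_{j+1}=\phi_j\circ C_j.\tag{6}$$

A random vector is *associated* if any two bounded nondecreasing functions of it have nonnegative covariance. The uniform law on a finite set of vectors closed under coordinatewise maximum and minimum is associated, by the FKG inequality [15]. Association is preserved by independent unions, nondecreasing maps and weak limits [16].

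Hence each $\phi_j$ and each sampled $\psi_j$ is associated, and so is each continuous $\psi_j$, as a limit of rescaled sampled ones. Since all these maps are monotone, raising any of them pointwise cannot decrease (6). It follows that $(\bar D_t)$ is associated. The same holds for the cumulative surpluses $(\bar U_t)$, which are independent of $(\bar D_t)$.

Now rewrite (2) as

$$y_t+\bar D_t=\max(x_t+\bar D_{t-1},\,\bar D_t),\qquad x_{t+1}+\bar D_t=\min(y_t+\bar D_t+U_t,\,b+\bar D_t).$$

The total $\bar D_m$ is fixed by $\mathcal S$. By induction, for a fixed initial charge and fixed surpluses, the final charge is nondecreasing in $(\bar D_t)_{t<m}$. So is the largest fixed point $x_1$ of the period map. Since $D_1=\bar D_1$, association gives (1) for $(x_1,-D_1)$ conditionally on the surpluses. The conditioning can be removed because $D_1$ is independent of them.

Similarly, with $D_{m+1}=D_1$,

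$$x_{t+1}-\bar U_t=\min(y_t-\bar U_{t-1},\,b-\bar U_t),\qquad y_{t+1}-\bar U_t=\max(x_{t+1}-\bar U_t-D_{t+1},\,-\bar U_t).$$

Thus $y_1$ is nonincreasing in $(\bar U_t)_{t<m}$ for fixed deficits, and $(y_1,U_1)$ satisfies (1). ∎

### C. Proof of Lemma 4

By (6), $D_1=\sum_j|r_j|\psi_j(Z_j+Z_{j+1})$, where $Z_1=1$ and $Z_{j+1}=\phi_j(Z_j)$. A fitted spell has the same form with independent random walks $\phi'_j,\psi'_j$. The steps of $\phi_j'$ are geometric on $\{0,1,\dots\}$ with mean $m_{j+1}/m_j$. The steps of $\psi_j'$ have mean $T_j/V_j$. We take them exponential for a continuous time record, which gives $D'_{\rm ct}$. For a sampled record we take them geometric on $\{1,2,\dots\}$, which gives $D'_{\rm dt}$.

We first compare the maps at a fixed argument. Let $\xi$ be $\mathrm{Beta}(z,M-z)$, interpreted as $0$ or $1$ when $z=0$ or $z=M$. Let $\Gamma$ be an independent gamma variable of shape $M$ and mean one. Then $M\xi\Gamma$ is a sum of $z$ independent standard exponentials.

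For a continuous $\psi_j$, take $M=V_j$. Then $\psi_j(z)$ and $\psi'_j(z)$ have the laws of $T_j\xi$ and $T_j\xi\Gamma$. Jensen's inequality gives $\psi_j(z)\le_{cx}\psi_j'(z)$.

For $\phi_j$, take $M=m_j$. A uniform composition into nonnegative parts is a multinomial vector with uniform Dirichlet probabilities. Therefore

$$\phi_j(z)\overset d=\mathrm{Bin}(m_{j+1},\xi)\le_{cx}\mathrm{Poi}(m_{j+1}\xi)\le_{cx}\mathrm{Poi}(m_{j+1}\xi\Gamma)\overset d=\phi_j'(z).$$

The first order compares each Bernoulli summand with a Poisson variable of the same mean. The second holds because $\mu\mapsto\mathbb Ef(\mathrm{Poi}(\mu))$ is convex for convex $f$. The same argument applies to $\psi_j(z)-z$ in the sampled case.

Now replace the maps one at a time. Conditionally on all the $Z_j$, replacing each $\psi_j$ by $\psi_j'$ increases the energy in convex order. Then replace $\phi_{k-1},\dots,\phi_1$, in that order. When $\phi_j$ is reached, all deeper maps are already random walks. Given $Z_1,\dots,Z_j$ and $Z_{j+1}=z$, the energy then has the law of

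$$A_0+A_1+\dots+A_z.$$

Here the terms are independent and their laws do not depend on $z$. The terms $A_1,A_2,\dots$ are nonnegative and identically distributed, each being the energy of one $(j+1)$-excursion and one further visit to bin $j$. For convex $f$, the increments of $z\mapsto\mathbb Ef(A_0+\dots+A_z)$ are therefore nondecreasing. Hence replacing $\phi_j$ by $\phi_j'$ also increases the energy in convex order.

For strictness in continuous time, let $\Theta_j$ be the time the first spell spends in bin $j$. Replacing the $\psi_j$ changes $\sum_j|r_j|\Theta_j$ to $\sum_j|r_j|\Theta_j\Gamma_j$, with independent gamma multipliers of mean one. Given $(\Theta_j)$, the latter has a positive density on $(0,\infty)$. So Jensen's inequality for $(\cdot-c)^+$ is strict at every $c>0$.

In the sampled case, a geometric sum of standard exponentials is exponential. Thus $D'_{\rm ct}$ is obtained from $D'_{\rm dt}$ by replacing each unit of time by an independent standard exponential. The same strict Jensen inequality gives $D'_{\rm dt}\prec D'_{\rm ct}$. Surplus spells are treated identically. ∎

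## Appendix C: Proof of Proposition 1

Take $b=1$ and continuous time records in both parts.

(a) Let bins 1 and 2 be the deficit bins, and take the cyclic sequence $3,1,4,3,5,2$. Up to rotation, it is the only sequence with its counts. Let the energies $|r_i|T_i$ of bins $1,\dots,5$ be $1,\,1,\,0.01,\,100,\,100$. The replay leaves bin 5 with a full battery and then passes through bins $2,3,1$. It loses at least $0.99$ per period.

The fitted chain enters $\{4,5\}$ at rate $2/T$. Between two such visits it makes a $\mathrm{Bin}(2,\frac12)$ number of deficit sojourns, with independent standard exponential energies. From a full battery, the mean loss before the next visit is at most $\frac12e^{-1}+\frac14\cdot3e^{-1}$. A visit fails to fill the battery with probability at most $0.01$, and a failure costs at most one unit. Hence $T\,\mathsf{LLR}_{\rm ct}\le5/(2e)+0.02<0.94$.

(b) Take the sequence $3,2,1,2$, with $(r_1,r_2,r_3)=(-2/\epsilon,-\epsilon,1/\epsilon)$ and $(T_1,T_2,T_3)=(\epsilon,1,1)$. The replay is empty throughout the sojourn that follows bin 1. So $T\,\mathbb E[\mathsf{LOLP}_{\rm emp}\mid\mathcal S]\ge\frac12$.

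The fitted chain is reversible. Look backwards from a stationary time in bin 2 to the last visit to bin 3. The energy drawn in bin 1 since then is zero with probability $\frac12$, and is otherwise exponential with mean 4. As $\epsilon\to0$, the energy drawn in bin 2 tends to zero in probability, and the visit to bin 3 filled the battery with probability tending to one. Since $T_1\to0$, we get $T\,\mathsf{LOLP}_{\rm ct}\to\frac12e^{-1/4}<\frac12$. ∎

## Appendix D: Lemmas for the Large Battery Limit

We first define $\kappa$. Let $\tau_x$ be the first time that $\int_0^tr^\circ_{X(s)}ds$ falls below $-x$. It is finite because the drift is zero. As $x$ varies, $X(\tau_x)$ is a CTMC on the bins with $r_i^\circ<0$ [17]. It is irreducible, since $X$ can move quickly to any such bin and then stay there. Let $\nu$ be its invariant distribution, and put

$$\kappa=\sum_i\frac{\nu_i}{|r_i^\circ|},\qquad\zeta(x,i)=\mathbb E_i\Big[\frac1{|r^\circ_{X(\tau_x)}|}\Big]-\kappa.$$

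The function $\zeta$ decays exponentially in $x$ and solves the backward equation $r^\circ\partial_x\zeta+Q\zeta=0$ [17]. So $w(x,i)=-\int_x^\infty\zeta(z,i)\,dz$ satisfies

$$r^\circ\partial_xw+Qw=0,\qquad\partial_xw(0,i)=\frac1{|r_i^\circ|}-\kappa\ \text{ if }r_i^\circ<0,\qquad|w|+|\partial_xw|\le Ce^{-\epsilon x},\tag{7}$$

for all sufficiently small $\epsilon>0$.

### A. Proof of Lemma 5

Work on the almost sure event that $\hat Q\to Q$ and $r\to r^\circ$. Let $(x,I)$ be the stationary charge and bin of the fitted system. For smooth $f$, put $\mathcal Gf=r\,\partial_xf+\hat Qf$. Stationarity gives

$$\mathbb E\,\mathcal Gf(x,I)+\mathbb E\big[|r_I|\,\partial_xf(0,I);\,x=0\big]-\mathbb E\big[r_I\,\partial_xf(b,I);\,x=b\big]=0.\tag{8}$$

Taking $f=x$ shows that the spill rate is $\mathsf{LLR}_{\rm ct}+\Delta$.

We use standard perturbed test functions. Define $\hat\chi$ and $\hat\omega$, both of $\hat\pi$-mean zero, and $\hat\sigma$ by

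$$\hat Q\hat\chi=\Delta-r,\qquad\hat\sigma^2=2\sum_i\hat\pi_ir_i\hat\chi_i,\qquad\hat Q\hat\omega=\tfrac12\hat\sigma^2-r\hat\chi.$$

These quantities remain bounded, and $\hat\sigma\to\sigma$. For a smooth function $p$, take $f(x,i)=\int_0^xp+\hat\chi_ip(x)+\hat\omega_ip'(x)$. Then

$$\mathcal Gf=\Delta p+\tfrac12\hat\sigma^2p'+r\hat\omega p''.$$

First let $\theta=2\Delta/\hat\sigma^2$ and $p(x)=-(e^{\theta(b-x)}-1)/(e^{\theta b}-1)$, with the limiting interpretation when $\alpha=0$. Then $p(0)=-1$, $p(b)=0$, $p'=O(T^{-1/2})$ and $\mathcal Gf=\Delta/(e^{\theta b}-1)+O(1/T)$. Equation (8) gives

$$\big(1+O(T^{-1/2})\big)\,\mathsf{LLR}_{\rm ct}=\frac{\Delta}{e^{\theta b}-1}+O(1/T).$$

Since $\theta b\to2\alpha\beta$, this proves the first limit.

Next take $p(x)=-e^{-\epsilon x}$ with $\epsilon$ small and fixed. For large $T$ we have $\mathcal Gf\ge\frac14\epsilon\sigma^2e^{-\epsilon x}$, while the boundary terms in (8) are $O(T^{-1/2})$. Thus $\mathbb Ee^{-\epsilon x}=O(T^{-1/2})$.

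Finally take $f=w$. By (7), $\mathcal Gw=(r-r^\circ)\partial_xw+(\hat Q-Q)w$, whose mean is $o(T^{-1/2})$. In (8), the term at $b$ is exponentially small and the term at $0$ equals $(1+o(1))\mathsf{LOLP}_{\rm ct}-\kappa\,\mathsf{LLR}_{\rm ct}$. The second limit follows. ∎

### B. Proof of Lemma 6

The loss over a finite horizon from a full battery is continuous in the cumulative input, in the uniform norm [18, Section 14.8]. Over $n$ periods it differs from $n\Lambda(y)$ by at most $\beta$. So $\Lambda(\cdot)$ is a uniform limit of continuous functionals and is continuous.

By the functional central limit theorem for finite chains and (5),

$$Y_T(s)=\frac1{\sigma\sqrt T}\int_0^{sT}(g_{X(t)}-d)\,dt$$

converges in distribution to $Y$. Since $\sqrt T\,\mathsf{LLR}_{\rm emp}/\sigma=\Lambda(Y_T)$, the first limit follows.

The load and the periodic initial charge depend on the whole record, so for the second limit we begin with deterministic values. Fix $c\in\mathbb R$ and $z\in[0,\beta]$. Run the battery on $[0,T]$ with load $\bar g-c\sigma/\sqrt T$ and initial charge $z\sigma\sqrt T$. Let $L_T(c,z)$ and $E_T(c,z)$ be its lost energy and its time spent empty, each divided by $\sigma\sqrt T$.

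By the same continuity result, $L_T(c,z)$ is tight and the rescaled charge converges to a reflected Brownian motion. That process spends zero time at $0$, so

$$\mathbb E\int_0^Te^{-\epsilon x(t)}dt=o(T).$$

Apply Dynkin's formula to the bounded process $w(x(t),X(t))$. By (7), its martingale part has variance $o(T)$, and the term $\int(r-r^\circ)\partial_xw\,dt$ has absolute mean $o(\sqrt T)$. The term at $b$ is exponentially small. The term at $0$ is $\sigma\sqrt T\,[(1+o(1))E_T-\kappa L_T]$. Hence $E_T(c,z)-\kappa L_T(c,z)\to0$ in probability.

Both $E_T$ and $L_T$ are nonincreasing in $c$ and $z$. By energy balance, $L_T$ is 1-Lipschitz in each. Sandwiching between the points of a finite grid makes the convergence uniform on compact sets. The periodic replay corresponds to a random $z\in[0,\beta]$ and to $c=\alpha-(\sigma\sqrt T)^{-1}\int_0^Tr^\circ_{X(t)}dt$, which is tight. This proves the second limit. ∎

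### C. Proof of Lemma 7

Exchanging the roles of loss and spill gives $\Lambda(y)=\Lambda(-y)-y(1)$. We may therefore assume $\alpha\ge0$. We solve a discrete problem exactly and then pass to the limit.

Take a uniformly random sequence of $n$ steps $\pm1$ with sum $a\ge0$, and a battery of integer capacity $B-1$. The periodic trajectory loses a unit at step $n$ if and only if the trajectory started empty does. Indeed, either event forces the trajectory concerned to start and end at $0$, and a periodic trajectory with a loss is unique. By rotation invariance, the mean loss per period is $n$ times the probability of this event.

Give up steps weight $u$ and down steps weight $v$, both small and positive. Let $f(x)$ be the total weight of all step sequences, including the empty one, that take the battery from $x$ to $0$. The sequences we must count have generating function $vf(0)$. Set $f(B)=f(B-1)$ and $f(-1)=f(0)+1/v$. Then

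$$f(x)=uf(x+1)+vf(x-1),\qquad0\le x\le B-1.$$

The differences $\delta(x)=f(x-1)-f(x)$ obey the same recursion, with $\delta(0)=1/v$ and $\delta(B)=0$. Let $C=1+uvC^2$ be the Catalan series in $uv$, and put $\rho=uvC^2$. The characteristic roots are $vC$ and $1/(uC)$, so

$$\delta(x)=\frac{(vC)^x-\rho^B(uC)^{-x}}{v(1-\rho^B)}.$$

The equation at $0$ reads $(1-u-v)f(0)=1-u\delta(1)$. Since $C(1-u-v)=(1-uC)(1-vC)$, we obtain

$$vf(0)=\frac{vC}{1-vC}+\Big(\frac1{1-uC}+\frac{vC}{1-vC}\Big)\sum_{j\ge1}\rho^{jB}.$$

The part in which up steps outnumber down steps by $a\ge0$ is $\sum_{j\ge1}u^{a+jB}v^{jB}C^{a+2jB}$. The coefficient of $(uv)^s$ in $C^h$ is $\frac h{h+2s}\binom{h+2s}s$. Hence the mean loss per period is

$$\sum_{j\ge1}(a+2jB)\binom n{\frac{n+a}2+jB}\Big/\binom n{\frac{n+a}2}.\tag{9}$$

Let $a/\sqrt n\to\alpha$ and $B/\sqrt n\to\beta$. When it is nonzero, the ratio of binomial coefficients equals

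$$\prod_{i=1}^{jB}\Big(1-\frac{a+2i-1}{(n+a)/2+i}\Big).$$

This is at most $e^{-j^2B^2/n}$ and tends to $e^{-2j\beta(\alpha+j\beta)}$. By dominated convergence, (9) divided by $\sqrt n$ tends to $G(\alpha,\beta)$.

Interpolate the walk linearly, and rescale time by $n$ and energy by $(B-1)/\beta\sim\sqrt n$. The resulting path $Y^{(n)}$ converges in distribution to $Y$, by the invariance principle for sampling without replacement [19, Theorem 24.1]. It remains to show that $\Lambda(Y^{(n)})$ is uniformly integrable.

Since $a\ge0$, a periodic trajectory that loses energy is also full at some time. In each excursion from the full state that contains a loss, take the interval from its start to its last loss. These intervals are disjoint and have total length at most one. On each of them, the input falls by $\beta$ plus the loss incurred.

Let $H_n$ be the $\frac13$-Hölder constant of $Y^{(n)}$ on $[0,1]$. A fall over a cyclic interval of length $l$ is at most $2H_nl^{1/3}$. Since each fall is at least $\beta$,

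$$\Lambda(Y^{(n)})\le\beta^{-2}\sum(\text{fall})^3\le8H_n^3/\beta^2.$$

Hoeffding's bound for sampling without replacement [3] gives $\mathbb E|Y^{(n)}(t)-Y^{(n)}(s)|^p\le c_p|t-s|^{p/2}$ for every $p\ge2$, uniformly in $n$. Kolmogorov's continuity criterion then bounds every moment of $H_n$ uniformly in $n$. Thus $\mathbb E\Lambda(Y)=\lim_n\mathbb E\Lambda(Y^{(n)})=G(\alpha,\beta)$. ∎
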